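# Indefeasible Conclusions in Circumscription

Claude

*Autonomous unpublished manuscript*

## Abstract

A conclusion of a premise in a nonmonotonic logic is *indefeasible* if no addition to the premise can invalidate it. Engelfriet (1998) showed that in preferential logics which can express their own ordering, these conclusions are just the classical consequences. We determine how far this fails for circumscription in a fixed finite relational language, from which the additions are also taken. If all predicates are unary, it does not fail. In every other such language, recognizing indefeasible conclusions is many-one equivalent to validity in full second-order logic for predicate circumscription. It is $\Pi^1_2$-complete for domain circumscription and for predicate circumscription over countable models. These bounds hold already for the empty premise. Thus the largest monotonic part of each logic is as hard as the whole logic. The lower bounds remain when additions may be infinite, higher-order, or use finitely many new constants, whereas one unused fixed predicate of suitable arity restores classical consequence.

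## 1. Introduction

A nonmonotonic reasoner must be prepared to withdraw conclusions when it learns something new. Some conclusions, however, are never at risk, and a reasoner that recognizes them can store them for good. One might expect this part of its reasoning to be much simpler than the rest. We will show that for circumscription it can be just as hard.

Our setting is that of preferential logics (Shoham, 1988), as presented by Engelfriet (1998).

**Definition 1 (Preferential logic)** *A preferential logic has a language with the classical connectives, a class of models with a satisfaction relation $\models$, and a partial order $\preceq$ on the models. We call $n$ strictly preferred to $m$ if $n\preceq m$ and $n\neq m$. A model of $\alpha$ is minimal if no strictly preferred model satisfies $\alpha$. We write $\alpha\models_\preceq\beta$ if all minimal models of $\alpha$ satisfy $\beta$.*

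**Definition 2 (Indefeasible conclusion)** *A formula $\beta$ is an indefeasible conclusion of $\alpha$, denoted $\alpha\Vdash\beta$, if*
$$\alpha\wedge\varphi\models_\preceq\beta\quad\text{for every formula }\varphi\text{ of the language}.$$

The relation $\Vdash$ is the largest monotonic relation contained in $\models_\preceq$. Engelfriet calls such a $\beta$ conservative with respect to the fixed premise $\alpha$. His Proposition 36 states that $\Vdash$ is classical consequence, provided that the logic satisfies *expressibility of preference*: for each model $m$, some formula defines $\{n\mid m\preceq n\}$. He suggests using this fact to simplify theorem proving.

Circumscription does not satisfy the proviso, and it cannot simply be dropped. The example in Engelfriet's Proposition 24, due to Herre, shows that in domain circumscription no extension of the theory of dense orders without endpoints has a minimal model. This leaves room for a weaker positive result. The relation $\Vdash$ might have a complete calculus, perhaps with an $\omega$-rule, or at least be simpler than $\models_\preceq$.

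We will rule this out. In every finite relational language with a predicate of arity at least two, $\Vdash$ is many-one equivalent to second-order validity for predicate circumscription, and is $\Pi^1_2$-complete for domain circumscription (Theorem 18). It is essential that the premise and the conclusion may together use all predicates of the language (Proposition 6).

The closest earlier work is that of Schlipf (1986, 1987). He proved that entailment by predicate circumscription over countably infinite models is $\Pi^1_2$-complete, and that over arbitrary models the existence of a minimal model can depend on the continuum hypothesis. With the standard reductions of second-order logic (Hintikka, 1955; Väänänen, 2001), it is also routine to show that ordinary circumscriptive entailment is as hard as second-order validity.

These facts do not give lower bounds for $\Vdash$. The direct way to test a property by minimality is to let a special model, say one in which the minimized predicate holds everywhere, be minimal unless a smaller model encodes a counterexample. The addition "this is the special model" defeats such a test. We need to keep the unintended models from being minimal *whatever* is added. We will do so by making each of them isomorphic to a strictly preferred model.

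The idea of testing a property by the absence of symmetries comes from the study of rigid models (Shelah, 1976; see also Gurevich & Shelah, 1996), and inverse systems with trivial limits go back to Higman and Stone (1954). Our requirements differ from rigidity in both directions. In an unintended model, the symmetry must move down the preference order. Below an intended model there must be no model of the premise at all, isomorphic or not.

In Section 2 we will describe the logics and prove the positive results and upper bounds. Section 3 contains the main construction, and Section 4 derives the lower bounds. Consequences for theorem provers are treated in Section 5, and Section 6 gives conclusions and open questions.

## 2. Circumscription and Attainable Models

### 2.1 Three Preferential Logics

As in Engelfriet's paper, a *language* $\mathcal L$ is a first-order language with equality and finitely many predicate symbols, without function or constant symbols. We take all arities to be positive. The language is *monadic* if all its predicate symbols other than equality are unary. Premises, additions and conclusions are sentences. We work in ZFC.

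We consider the following forms of circumscription (McCarthy, 1980; Lifschitz, 1994).

**Definition 3 (Circumscription)**

1. *In predicate circumscription of a symbol $P$, the models are all $\mathcal L$-structures. We have $N\preceq M$ if $P^N\subseteq P^M$ and the two structures have the same domain and agree on all other symbols.*
2. *Countable predicate circumscription is the restriction of this logic to finite and countably infinite structures.*
3. *In domain circumscription, the models are all $\mathcal L$-structures, and $N\preceq M$ if $N$ is a substructure of $M$.*

We will refer to the first two logics as the *predicate case*, and to the third as the *domain case*.

### 2.2 When Indefeasible Conclusions Are Classical

The relation $\Vdash$ has a simple semantics.

**Definition 4 (Attainable model)** *A model is attainable if it is a minimal model of some formula.*

**Proposition 5** *In any preferential logic:*

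1. *$\alpha\Vdash\beta$ if and only if every attainable model of $\alpha$ satisfies $\beta$.*
2. *The relations $\Vdash$ and $\models$ coincide if and only if every satisfiable formula has an attainable model.*

**Proof:** A minimal model of $\alpha\wedge\varphi$ is an attainable model of $\alpha$. Conversely, a model of $\alpha$ that is minimal for $\varphi$ is minimal for $\alpha\wedge\varphi$. This proves the first part. If a satisfiable $\gamma$ has no attainable model, then $\gamma\Vdash\neg\gamma$ but $\gamma\not\models\neg\gamma$. If every satisfiable formula has an attainable model and $\alpha\not\models\beta$, then $\alpha\wedge\neg\beta$ has one, so $\alpha\nVdash\beta$. □

Expressibility of preference makes every model attainable. The second part is therefore the exact form of Engelfriet's Proposition 36. For circumscription we get the following positive results.

**Proposition 6** *In the logics of Definition 3, $\alpha\Vdash\beta$ is equivalent to $\alpha\models\beta$ under each of the following conditions:*

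1. *$\alpha\wedge\neg\beta$ has a finite model or no model. This is always so if $\mathcal L$ is monadic.*
2. *In the predicate case, $\mathcal L$ has a symbol $Q\neq P$, of arity at least that of $P$, which occurs in neither $\alpha$ nor $\beta$.*
3. *In the domain case, $\mathcal L$ has a symbol $Q$ of arity at least two which occurs in neither $\alpha$ nor $\beta$.*

**Proof:** Suppose $\alpha\wedge\neg\beta$ is satisfiable. We must find an attainable model of it. A finite structure is a minimal model of the sentence describing it up to isomorphism, since a strictly preferred structure has fewer elements or fewer tuples in $P$. This proves the first part, as monadic sentences have the finite model property.

For the other parts, take a countable model. We may treat $Q$ as having any smaller positive arity, by repeating its last argument. In the predicate case, reinterpret $Q$ as $P$. The result is a minimal model of $\forall\bar x(P\bar x\leftrightarrow Q\bar x)$. In the domain case we may assume that the domain is $\mathbf N$. Reinterpret $Q$ as $\{(0,0)\}\cup\{(n,n+1)\mid n\in\mathbf N\}$. The result is a minimal model of $\exists x\,Qxx\wedge\forall x\exists y(y\neq x\wedge Qxy)$. □

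### 2.3 Upper Bounds

To each of the three logics we assign a set $H$ of natural numbers.

- For predicate circumscription, let $\Psi_0,\Psi_1,\ldots$ effectively list the second-order sentences without non-logical symbols. Let $H$ be the set of $e$ such that $\Psi_e$ is valid under the standard (full) semantics. Validity of arbitrary second-order sentences reduces to $H$ by quantifying their symbols universally.
- For the other two logics, let $H$ be a $\Pi^1_2$-complete set.

All reductions will be computable many-one reductions.

**Proposition 7** *In each of the three logics, $\Vdash$ and $\models_\preceq$ reduce to $H$.*

**Proof:** First consider predicate circumscription. Being a minimal model of a given $\alpha$ is a second-order property, which settles $\models_\preceq$. For $\Vdash$, we claim that one second-order sentence $\mathit{Att}$ defines the attainable structures. Finiteness is second-order definable, and finite structures are attainable. Inside an infinite structure, second-order logic can choose a copy of $(\mathbf N,+,\cdot)$ and a coding of finite sequences. It can then define first-order satisfaction, for any interpretation of $P$, as the unique relation obeying Tarski's clauses. So it can say that some number codes a sentence which is true, and which becomes false whenever $P$ is replaced by a proper subset. By Proposition 5, $\alpha\Vdash\beta$ if and only if $\mathit{Att}\wedge\alpha\to\beta$ is valid.

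In the other two logics all minimal models are countable. For domain circumscription this follows from the Löwenheim–Skolem theorem. Hence $\alpha\Vdash\beta$ says that for every $\varphi$, and every model of $\alpha\wedge\varphi\wedge\neg\beta$ with domain contained in $\mathbf N$, there is a strictly preferred model of $\alpha\wedge\varphi$. As satisfaction is uniformly $\Delta^1_1$, this is $\Pi^1_2$. Omitting $\varphi$ gives the bound for $\models_\preceq$. □

## 3. Models That Slide

We will use a strong form of unattainability.

**Definition 8 (Sliding)** *A structure $M$ slides if for every finite set $F$ of its elements, there is an isomorphism from $M$ onto a strictly preferred structure which fixes $F$ pointwise.*

A sliding structure is not attainable, because isomorphic structures satisfy the same sentences. For an example in the predicate case, take infinitely many copies of the integers with successor, and let $P$ hold of the non-negative integers in each copy. Shifting one copy upward maps $P$ onto a proper subset of itself.

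We want such a shift to be possible exactly when a given problem has a solution. The problems we need have the following form.

**Definition 9 (Solution)** *Let $\delta(v,d,v',d')$ be a formula in a language $\tau$, and let $\mathfrak B$ be a $\tau$-structure with domain $B$. A partial function $x$ from $B$ to $B$ is consistent if*
$$\mathfrak B\models\delta(v,x(v),v',x(v'))\quad\text{for all }v,v'\in\mathrm{dom}(x).$$
*A solution is a consistent total function.*

The idea is as follows. To each finite $i\subseteq B$ we attach an integer grid with one coordinate direction for each consistent function on $i$. The origin of the grid is not named. The predicate $P$ marks a positive orthant in each grid, and the corners of these orthants must agree under restriction of functions. A solution gives a direction in which all orthants can be shifted together. Conversely, any way of shrinking them together will yield a solution.

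**Definition 10 (The sentence $\alpha_\delta$)** *Extend $\tau$ by new unary symbols $B,I,X,T$, binary symbols $\mathit{In},\mathit{Pr}$, and ternary symbols $\mathit{App},\mathit{Fib},\mathit{Sh}$. In the predicate case, also add a unary symbol $P$, which is circumscribed. The sentence $\alpha_\delta$ is the conjunction of the following first-order statements.*

**(A1)** The sets $B,I,X,T$ partition the domain, and $B$ is non-empty. The symbols of $\tau$ hold only of elements of $B$. We call the resulting $\tau$-structure on $B$ the *base*; consistency refers to this structure. The relation $\mathit{Fib}$ is the graph of a function from $T$ to $B\times I$. We write $T_{c,i}$ for its fibre over $(c,i)$.

**(A2)** $\mathit{In}\subseteq B\times I$, and through this relation distinct elements of $I$ represent distinct subsets of $B$. We identify them with these subsets. We have $\emptyset\in I$, and $i\cup\{v\}\in I$ for all $i\in I$ and $v\in B$. We say that $j$ *covers* $i$ if $j=i\cup\{v\}$ for some $v\notin i$.

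**(A3)** $\mathit{App}\subseteq X\times B\times B$, and through this relation distinct elements of $X$ represent distinct consistent partial functions with domains in $I$. We identify them with these functions, and write $X_i$ for the set of those with domain $i$. The empty function is in $X$. So is every consistent partial function obtained by adding one pair to a member of $X$. If $x\in X$, $i\in I$ and $i\subseteq\mathrm{dom}(x)$, then the restriction $x|i$ is in $X$.

**(A4)** For all $c\in B$, $i\in I$ and $x\in X_i$, the relation $\mathit{Sh}(x,\cdot,\cdot)$ gives an injective function $s_x:T_{c,i}\to T_{c,i}$. Whenever $j$ covers $i$, the relation $\mathit{Pr}$ gives a function $p_{ji}:T_{c,j}\to T_{c,i}$. These two relations contain no other tuples. For all $c$,
$$s_xs_y=s_ys_x\quad(x,y\in X_i),\qquad p_{ji}\,s_x=s_{x|i}\,p_{ji}\quad(j\text{ covers }i,\ x\in X_j).$$

**(A5)** (Predicate case only.) Each $s_x$ is a bijection, $P\subseteq T$, and each $s_x$ maps $P\cap T_{c,i}$ into itself.

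Write $P_{c,i}$ for $P\cap T_{c,i}$ in the predicate case, and for $T_{c,i}$ in the domain case.

**(A6)** Each $P_{c,i}$ has exactly one element outside $\bigcup_{x\in X_i}s_x[P_{c,i}]$, called its *corner* $o_{c,i}$. If $j$ covers $i$, then $p_{ji}(o_{c,j})=o_{c,i}$.

First-order axioms cannot keep infinite sets out of $I$. This is why projections are provided only for covering pairs: they never connect a finite index with an infinite one. The index $c$ supplies independent copies of the construction.

**Proposition 11** *If the base of a model $M$ of $\alpha_\delta$ is infinite and has a solution, then $M$ slides.*

**Proof:** Let $f$ be a solution. By (A2), (A3) and induction, every finite $i\subseteq B$ is in $I$, and $f|i\in X_i$. Given a finite set $F$, choose $c\in B$ such that no fibre $T_{c,i}$ meets $F$. Define
$$\sigma(t)=\begin{cases}s_{f|i}(t)&\text{if }t\in T_{c,i}\text{ and }i\text{ is finite},\\ t&\text{for all other elements of }M.\end{cases}$$
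This map is injective, sends each fibre into itself, and fixes $F$ and everything outside $T$. It commutes with every $s_x$ by (A4).

It also commutes with every $p_{ji}$. This needs checking only in copy $c$. If $j$ covers $i$, then both are infinite or both are finite. In the first case $\sigma$ is the identity on both fibres. In the second, (A4) gives $p_{ji}s_{f|j}=s_{f|i}p_{ji}$.

An injection that commutes with functions preserves their graphs in both directions. So $\sigma$ is an embedding with respect to all symbols other than $P$. Moreover, $o_{c,\emptyset}\notin\sigma[P_{c,\emptyset}]$ by (A6).

In the domain case, $\sigma$ is therefore an isomorphism onto a proper substructure. In the predicate case, (A5) shows that $\sigma$ is bijective and that $\sigma[P]\subseteq P$, and the missing corner makes the inclusion proper. Hence $\sigma$ is an isomorphism onto the strictly preferred structure in which $P$ is replaced by $\sigma[P]$. □

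We now turn to bases without a solution.

**Proposition 12** *Every $\tau$-structure $\mathfrak B$ without a solution is the base of a model $M$ of $\alpha_\delta$ such that no strictly preferred model of $\alpha_\delta$ has the same base. If $\mathfrak B$ is countable, $M$ can be chosen countable.*

**Proof:** Let $I$ consist of all finite subsets of $B$, and $X$ of all finite consistent partial functions. Let $\mathbf Z[X_i]$ be the free abelian group with basis $\{[x]\mid x\in X_i\}$, and let $\mathbf N[X_i]$ consist of its elements with non-negative coefficients. Both are $\{0\}$ if $X_i$ is empty.

In the predicate case, let $T_{c,i}$ be a copy of $\mathbf Z[X_i]$, with $P_{c,i}=\mathbf N[X_i]$. In the domain case, let $T_{c,i}$ be a copy of $\mathbf N[X_i]$. All sorts and fibres are taken disjoint. Put $s_x(t)=t+[x]$, and let $p_{ji}$ be the additive map sending $[x]$ to $[x|i]$. The axioms hold, with every corner equal to $0$. This structure $M$ is countable if $B$ is.

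Let $N\preceq M$ be a model of $\alpha_\delta$ with the same base. Then $N$ has the same $I$ and $X$ as $M$. In the domain case this follows from (A2) and (A3), since each element of these sorts represents the same set or function in both structures. In both cases the functions $s_x$ and $p_{ji}$ of $N$ are restrictions of those of $M$. Thus $P^N_{c,i}$ is a subset of $\mathbf N[X_i]$ which is closed under adding each $[x]$ with $x\in X_i$. It suffices to show that its corner is $0$, for then $P^N_{c,i}=\mathbf N[X_i]$ and $N=M$.

Fix $c$. Let $S_i\subseteq X_i$ be the finite set of functions having a non-zero coefficient in the corner of $P^N_{c,i}$. The coefficients are non-negative, so nothing cancels under $p_{ji}$. By (A6),
$$S_i=\{x|i\mid x\in S_j\}\tag{1}$$
whenever $j$ covers $i$. By composition, (1) holds for all finite $i\subseteq j$. Taking $i=\emptyset$ shows that the sets $S_j$ are either all empty or all non-empty.

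Suppose they are non-empty. For $v\in B$ let $K_v=\{x(v)\mid x\in S_{\{v\}}\}$. These sets are finite and non-empty, so their product $K$ is compact. Put
$$Z_i=\{f\in K\mid f|i\in S_i\}.$$
Each $Z_i$ is closed. It is non-empty, since by (1) any $x\in S_i$ has $x(v)\in K_v$ for all $v\in i$. Equation (1) also gives $Z_{i\cup j}\subseteq Z_i\cap Z_j$. By compactness, some $f$ belongs to every $Z_i$. All its finite restrictions are consistent, so $f$ is a solution, contrary to assumption. Hence all $S_i$ are empty, and all corners are $0$. □

## 4. The Complexity of Indefeasibility

In this section we will apply the construction to two formulae $\delta$, and then reduce the language. Our goal is the following.

**Definition 13 (Separating family)** *A separating family for one of the three logics consists of a sentence $\alpha_0$ and a computable sequence of sentences $\beta_e$ such that:*

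- **(S1)** *if $e\in H$, every model of $\alpha_0\wedge\neg\beta_e$ slides;*
- **(S2)** *if $e\notin H$, then $\beta_e$ is false in some minimal model of $\alpha_0$;*
- **(S3)** *every model of $\alpha_0$ is infinite and, in the predicate case, has non-empty $P$.*

We write $\theta^B$ for the relativization of a sentence $\theta$ to $B$.

### 4.1 Power Sets

**Proposition 14** *Predicate circumscription of a unary predicate has a separating family in some language.*

**Proof:** Let $\tau=\{U,\mathit{Set},D,\mathit{Mem},\mathit{Pair}\}$. Let $\theta$ say that:

- $U$ and $\mathit{Set}$ partition the domain, and $\mathit{Mem}\subseteq U\times\mathit{Set}$;
- $U$ has at least two elements, and $\mathit{Pair}$ is the graph of an injection $U\times U\to U$;
- $D$ is a non-empty subset of $U$.

All models of $\theta$ are infinite. Each $v\in\mathit{Set}$ represents the set $\hat v=\{d\mid\mathit{Mem}(d,v)\}$. Call a model *full* if every subset of $U$ is represented. Let $\delta(v,d,v',d')$ be
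$$\mathit{Set}(v)\wedge\mathit{Set}(v')\ \to\ U(d)\wedge\bigl(d=d'\to(\mathit{Mem}(d,v)\leftrightarrow\mathit{Mem}(d,v'))\bigr).$$

We claim that a model of $\theta$ has a solution if and only if it is not full. Suppose $Z\subseteq U$ is not represented. For $v\in\mathit{Set}$ choose $f(v)$ in the symmetric difference of $Z$ and $\hat v$, and define $f$ arbitrarily elsewhere. If $v,v'\in\mathit{Set}$ and $f(v)=f(v')=d$, then $d\in\hat v$ and $d\in\hat v'$ are both equivalent to $d\notin Z$. So $f$ is a solution.

Conversely, given a solution $f$, let
$$Z=\{f(v)\mid v\in\mathit{Set},\ f(v)\notin\hat v\}\subseteq U.$$
Take $v\in\mathit{Set}$. If $f(v)\notin\hat v$, then $f(v)\in Z$. If $f(v)\in\hat v$, then $f(v')\in\hat v'$ for every $v'\in\mathit{Set}$ with $f(v')=f(v)$, so $f(v)\notin Z$. Thus $Z\neq\hat v$, which proves the claim.

Now translate $\Psi_e$ into a first-order $\tau$-sentence $\Psi_e^*$ in the usual way. Replace function variables by their graphs, restrict individual quantifiers to $D$, and let relation variables range over $\mathit{Set}$, coding tuples by iterated pairing. A full model satisfies $\Psi_e^*$ exactly when $\Psi_e$ is true on the domain $D$. Put
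$$\alpha_0=\alpha_\delta\wedge\theta^B,\qquad\beta_e=(\Psi_e^*)^B.$$

If $\Psi_e$ is valid, the base of a model of $\alpha_0\wedge\neg\beta_e$ cannot be full. It therefore has a solution, and the model slides by Proposition 11.

If $\Psi_e$ is false on some domain $D$, choose an infinite $U\supseteq D$ and form a full model of $\theta$. It has no solution. Proposition 12 gives a model of $\alpha_0\wedge\neg\beta_e$ over it. This is a minimal model of $\alpha_0$, because shrinking $P$ does not change the base. Finally, (S3) follows from $\theta$ and (A6). □

### 4.2 Well-Founded Relations

**Proposition 15** *Domain circumscription, and countable predicate circumscription of a unary predicate, each have a separating family in some language.*

**Proof:** Let $\tau$ consist of relational symbols for zero, successor, addition and multiplication, binary symbols $<$ and $\lhd$, and a unary symbol $Y$. Let $\theta$ say that:

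- $<$ is a linear order, and the zero predicate holds of exactly one element, the least one;
- the successor relation gives each element its immediate successor, and every non-zero element is a successor;
- addition and multiplication are total functions obeying their recursion equations;
- $u<v$ implies $2u\lhd 2v$.

All models of $\theta$ are infinite. If $\lhd$ is well-founded, then so is $<$, and the arithmetic is standard. Let $\delta(v,d,v',d')$ be
$$v'=d\ \to\ d'\lhd v'.$$
A solution is a function with $f(f(v))\lhd f(v)$ for all $v$, so its range has no $\lhd$-minimal element. Conversely, let $Z$ be a non-empty set with no $\lhd$-minimal element. Choosing $f(v)\in Z$ for all $v$, with $f(v)\lhd v$ for $v\in Z$, gives a solution. Thus a solution exists if and only if $\lhd$ is not well-founded.

We use the tree normal form for $\Sigma^1_2$ sets (Moschovakis, 1980): there is an arithmetical formula $\rho(e,m,n)$, which may mention $Y$, such that $e\notin H$ if and only if, for some $Y\subseteq\mathbf N$, the relation $\{(m,n)\mid\rho(e,m,n)\}$ is well-founded. Put
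$$\gamma_e=\forall mn\,\bigl(\rho(e,m,n)\to 2m+1\lhd 2n+1\bigr),$$
$$\alpha_0=\alpha_\delta\wedge\theta^B,\qquad\beta_e=\neg\gamma_e^B.$$

Let $M\models\alpha_0\wedge\neg\beta_e$. If its base has no solution, then $\lhd$ is well-founded and the arithmetic is standard. By $\gamma_e$, the relation defined by $\rho$ is then well-founded, so $e\notin H$. Hence for $e\in H$ the base has a solution, and $M$ slides by Proposition 11.

If $e\notin H$, take standard arithmetic with a witnessing set $Y$, and let
$$\lhd\ =\ \{(2u,2v)\mid u<v\}\ \cup\ \{(2m+1,2n+1)\mid\rho(e,m,n)\}.$$
This relation is well-founded, and the resulting structure satisfies $\theta\wedge\gamma_e$. Let $M$ be the countable model over it given by Proposition 12. Any model $N\preceq M$ of $\alpha_0$ has the same base. In the domain case this is because its base satisfies $\theta$, and so contains $0$ and is closed under successor. Hence $N=M$, which proves (S2). Condition (S3) holds as before. □

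### 4.3 Arbitrary Languages

To pass to smaller languages, we need a coding that respects the preference order. Let $\mathcal L_0$ be a language with at least one predicate symbol, and with maximal arity $k$. For an $\mathcal L_0$-structure $M$ we define a directed graph $G(M)$ without loops.

The vertices of *level* $0$ are the elements of $M$. For $1\le n\le k$, the vertices of level $n$ are the $n$-tuples of elements; we distinguish $(a)$ from $a$. The *colour* of a vertex of level $n$ consists of $n$ and the set of $n$-ary symbols that hold of it. Number the possible colours $0,\ldots,r$, where $r\ge2$, and add *marker* vertices $c_0,\ldots,c_r$. There are edges:

- in both directions between $c_m$ and $c_{m+1}$, for $m<r$, and from $c_0$ to $c_2$;
- from each vertex of colour $m$ to $c_m$;
- from $(a_1,\ldots,a_n)$ to $a_n$ and, if $n\ge2$, to $(a_1,\ldots,a_{n-1})$.

An embedding $h:N\to M$ induces an embedding $G(h):G(N)\to G(M)$, which fixes the markers and acts coordinatewise on tuples. It is onto exactly when $h$ is.

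**Lemma 16**

1. *The graphs isomorphic to some $G(M)$ are defined by one first-order sentence, and $M$ is uniformly definable in $G(M)$.*
2. *Every injective edge-preserving map $g:G(N)\to G(M)$ is of the form $G(h)$.*

**Proof:** The sentence says that there are markers with the prescribed edges and no other outgoing edges, and that every other vertex points to exactly one marker. This determines its colour and level. The sentence further says that level $0$ is non-empty, that the remaining outgoing edges of each vertex lead to the levels prescribed above, and that every possible choice of their targets belongs to exactly one vertex of the relevant positive level. The markers are the vertices on cycles of length two. They are individually definable, because their two-way edges form a path whose direction is fixed by the edge from $c_0$ to $c_2$. Hence the colours and the relations of $M$ are definable.

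For the second part, $g$ preserves cycles of length two, so it permutes the markers. It preserves their path, and cannot reverse it since there is no edge from $c_r$ to $c_{r-2}$. Thus $g$ fixes the markers, and so preserves colours and levels. Let $h$ be its restriction to level $0$. By induction on $n$, the outgoing edges force $g(a_1,\ldots,a_n)=(ha_1,\ldots,ha_n)$. As colours are preserved, $h$ is an embedding. □

**Proposition 17** *Each of the three logics has a separating family in every non-monadic language $\mathcal L$. In the predicate case, any symbol of $\mathcal L$ may be the circumscribed one.*

**Proof:** Start with the family $\alpha_0,\beta_e$ of Proposition 14 or 15. For a structure $M$ in its language, let $M_0$ be $M$ without $P$; in the domain case, $M_0=M$. We define an $\mathcal L$-structure $M^\#$ on the vertices of $G(M_0)$. A binary relation can be stored in any symbol of arity at least two by repeating the last argument.

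- In the domain case, store the edge relation in a symbol of arity at least two.
- If the circumscribed symbol is unary, do the same, and let the circumscribed symbol hold of the vertices of level $0$ that belong to $P^M$.
- If the circumscribed symbol has arity at least two, store in it the edges together with a loop at each vertex of level $0$ that belongs to $P^M$.

All other symbols are empty. If $M$ is countable, so is $M^\#$. By Lemma 16, a sentence $\kappa$ defines the structures isomorphic to some $M^\#$, and there is a computable translation with $M\models\gamma$ if and only if $M^\#\models\gamma^\#$. We claim that $\kappa\wedge\alpha_0^\#$ and the sentences $\beta_e^\#$ form a separating family. Condition (S3) is clear.

For (S1), it suffices to show that $M^\#$ slides if $M$ does. A finite set of vertices involves only finitely many elements of $M$. Take an isomorphism which fixes these elements and maps $M$ onto a strictly preferred $N$. It induces an isomorphism from $M^\#$ onto $N^\#$ which fixes the given vertices, and $N^\#$ is strictly preferred to $M^\#$.

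For (S2), it suffices to show that $M^\#$ is minimal for $\kappa\wedge\alpha_0^\#$ if $M$ is minimal for $\alpha_0$. Let $N'\preceq M^\#$ satisfy $\kappa\wedge\alpha_0^\#$. Then $N'\cong N^\#$ for some model $N$ of $\alpha_0$. The vertices and non-loop edges of $N'$ are among those of $M^\#$. By Lemma 16, the resulting map $G(N_0)\to G(M_0)$ is $G(h)$ for an embedding $h:N_0\to M_0$.

In the domain case, the image of $h$ satisfies $\alpha_0$, so $h$ is onto and $N'=M^\#$. In the predicate case, $N'$ and $M^\#$ have the same domain. So $h$ is onto, and the two graphs coincide. Moreover, $h[P^N]\subseteq P^M$ and $(M_0,h[P^N])\models\alpha_0$. Minimality of $M$ gives $h[P^N]=P^M$, and again $N'=M^\#$. □

We can now prove the main result.

**Theorem 18** *Let $\mathcal L$ be a finite relational language that is not monadic. In each of the three logics there is a sentence $\alpha_0$ such that the sets*
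$$\{(\alpha,\beta)\mid\alpha\Vdash\beta\},\qquad\{\beta\mid\alpha_0\Vdash\beta\},\qquad\{\beta\mid\top\Vdash\beta\}$$
*are*

1. *many-one equivalent to second-order validity, for predicate circumscription;*
2. *$\Pi^1_2$-complete, for domain circumscription and countable predicate circumscription.*

*If $\mathcal L$ is monadic, then $\Vdash$ is classical consequence in all three logics.*

**Proof:** The upper bounds are Proposition 7, and the monadic case is Proposition 6. Take a separating family from Proposition 17. If $e\in H$, then $\alpha_0\wedge\neg\beta_e$ has no attainable model, by (S1). If $e\notin H$, it has one, by (S2). Proposition 5 now gives
$$e\in H\iff\alpha_0\Vdash\beta_e\iff\top\Vdash\alpha_0\to\beta_e.$$
So $H$ reduces to each of the three sets. □

## 5. Practical Implications

Throughout this section the language is non-monadic, and $\alpha_0,\beta_e$ is a separating family.

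Engelfriet (1998, Section 5) considers a theorem prover which, when its premise grows, tries to keep old conclusions by showing them to be conservative for the premise. By Proposition 7 and Theorem 18, every entailment query reduces to such a test. A complete test therefore has no lower degree of unsolvability than recomputing the conclusions.

One might hope to obtain an easier test by allowing more kinds of additions, so that fewer conclusions survive. A *generalized addition* is any isomorphism-closed class $\mathcal K$ of pairs $(M,\bar a)$, where $\bar a$ is a finite tuple of elements of the $\mathcal L$-structure $M$. We say that $\beta$ *survives* $\mathcal K$ for the premise $\alpha$ if the following holds: whenever $(M,\bar a)\in\mathcal K$ and $M\models\alpha\wedge\neg\beta$, some strictly preferred model $N$ of $\alpha$ has $(N,\bar a)\in\mathcal K$.

This covers arbitrary sets of higher-order or infinitary sentences with finitely many new constants. In the predicate case it also covers new predicates that are allowed to *vary* during minimization (Lifschitz, 1994), since these amount to existentially quantified predicates. It does not cover the new fixed predicates of Proposition 6.

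**Corollary 19** *Let $C$ be any set of preferential consequences of $\alpha_0$ which contains every sentence that survives all generalized additions for $\alpha_0$. Then $H$ reduces to $C$.*

**Proof:** Suppose $e\in H$, $(M,\bar a)\in\mathcal K$ and $M\models\alpha_0\wedge\neg\beta_e$. By (S1), $(M,\bar a)$ is isomorphic to a pair $(N,\bar a)$ with $N$ strictly preferred to $M$. So $\beta_e$ survives $\mathcal K$, and hence $\beta_e\in C$. If $e\notin H$, then $\beta_e\notin C$ by (S2). □

In particular, no sound calculus with a recursively enumerable set of theorems derives even all of these very safe conclusions.

The lower bounds also apply to Engelfriet's two classes that do not depend on a premise. A sentence $\beta$ is *conservative* if $\alpha\models_\preceq\beta$ implies $\alpha\Vdash\beta$ for every $\alpha$. A sentence $\varphi$ *respects monotonicity* if $\alpha\models_\preceq\beta$ always implies $\alpha\wedge\varphi\models_\preceq\beta$.

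**Corollary 20** *In each of the three logics, $H$ reduces to both of these classes. Hence neither class consists of the sentences equivalent to members of a recursively enumerable set.*

**Proof:** Let $\chi_e=\alpha_0\wedge\neg\beta_e$. If $e\in H$, then $\chi_e$ has no attainable model. So $\neg\chi_e$ follows from every premise and is conservative. Also, $\alpha\wedge\chi_e$ never has a minimal model, so $\chi_e$ respects monotonicity.

Now let $e\notin H$. The minimal models of $\top$ have empty $P$ in the predicate case, and one element in the domain case. By (S3), $\top\models_\preceq\neg\chi_e$. By (S2), $\top\wedge\chi_e\not\models_\preceq\neg\chi_e$. So $\neg\chi_e$ is not conservative, and $\chi_e$ does not respect monotonicity.

Finally, the closure of a recursively enumerable set under first-order equivalence is recursively enumerable, and $H$ is not. □

Thus, in a fixed non-monadic language, these classes have no description like those Engelfriet gives for persistent sentences, by positive, negative, universal or existential forms.

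For predicate circumscription, indefeasibility can even depend on set theory.

**Corollary 21** *There is a first-order sentence which follows from every premise of its language by predicate circumscription if and only if the continuum hypothesis holds.*

**Proof:** There is a second-order sentence $\Psi_e$ which is valid if and only if the continuum hypothesis holds (see Väänänen, 2001). Take $\alpha_0\to\beta_e$, and apply the equivalence in the proof of Theorem 18. □

## 6. Conclusions and Further Research

Indefeasible conclusions coincide with classical consequences exactly when every satisfiable formula has an attainable model. For circumscription in a fixed finite relational language, this happens exactly when the language is monadic. In all other such languages they are as hard to recognize as preferential consequences in general. The reason is that a first-order sentence can turn a missing subset, or an infinite descending chain, into an isomorphism with a strictly preferred model.

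Between Proposition 6 and Corollary 19 lies the case of additions that may use new fixed *unary* predicates. We do not know its complexity for domain circumscription, or for circumscription of a binary predicate.

It would also be interesting to restrict the premises and conclusions to the decidable fragments studied by Lutz and Manière (2024), while keeping arbitrary additions. Proposition 6 settles the two-variable and guarded fragments, which have the finite model property. It does not settle two-variable logic with counting.
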